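# Attaining the Power Frontier in IV Regression: Exact Error Rates and a Rescaled CLR Test

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor, how far the maximal power–size gap falls short of one in the overidentified instrumental variables model with heteroskedastic or autocorrelated (HAC) errors. Moreira, Ridder and Sharifvaghefi (2026) prove that the shortfall of the conditional likelihood ratio (CLR) test vanishes exactly when the optimal shortfall does. We show that the ratio of the two diverges for every covariance matrix. The CLR test has the optimal exponential rate only when two covariance blocks are proportional, and the sharp lower bound on its efficiency is $12-8\sqrt2\approx0.686$. Running the same test with the conditioning statistic divided by two removes the loss. The resulting test is similar, is efficient under strong instruments, and has a shortfall within a constant factor of the optimum at every separation.

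## 1 Introduction

This paper asks how closely a test that is robust to weak instruments can approach the smallest possible error probabilities in a linear instrumental variables (IV) model with HAC errors. We find the order of those probabilities, measure the efficiency loss of the CLR test, and construct a test that attains the optimal order.

The Anderson and Rubin (1949) test (AR) has correct size at any instrument strength, but it is inefficient when there are several strong instruments. The CLR test of Moreira (2003) is both robust and efficient. Under homoskedasticity, Andrews, Moreira and Stock (2006) find it numerically close to a power envelope, although Andrews, Marmer and Yu (2019) find larger gaps at distant alternatives. Andrews and Mikusheva (2016) and Moreira and Moreira (2019) extend the test to HAC errors.

The closest work is Moreira, Ridder and Sharifvaghefi (2026), henceforth MRS. They consider all alternatives whose AR noncentrality is at least $d$. Their benchmark, the *frontier*, is the largest power–size gap that any test can guarantee against these alternatives. Their Theorem 1 states that the CLR gap tends to one if and only if the frontier does. Call one minus the gap the *total error*. Their bounds show that no total error decays faster than about $e^{-d/8}$, while the rate they certify for CLR is at best $e^{-d/128}$. The rate of the frontier and the rate of CLR are both left open.

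Our first contribution is the exact order of the frontier. The smallest total error is of order $\sqrt{N(d)/d}\,e^{-d/8}$, where $N(d)$ is a packing number determined by the covariance matrix. With two instruments we evaluate this order for every covariance matrix.

Our second contribution is a test that attains this order. Let $S$ be the usual pivotal statistic and $T$ the conditioning statistic. We apply the CLR test to $(S,T/2)$. Other multiples of $T$ attain other points on the tradeoff between the two kinds of error.

Our third contribution is the exact exponential rate of the CLR test itself. It is optimal if and only if the covariance between the structural and first-stage moments is proportional to the variance of the structural moments. Otherwise CLR needs a larger noncentrality to reach the same total error, by a factor that can approach $1.457$. The worst cases include *impossibility designs*, which MRS introduce to exhibit failures of the Lagrange multiplier (LM) test.

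Comparing tests by the decay of their total error goes back to Chernoff (1952). Brown (1971) shows that a likelihood ratio test has optimal exponential rates once the hypotheses are suitably enlarged, so the possibility of a loss for the ordinary likelihood ratio test is not new. Kallenberg (1982) obtains a logarithmic Chernoff deficiency for likelihood ratio tests in typical exponential family problems. Trosset, Gao and Priebe (2016) study power losses from restricting the alternative to a submodel. Wei, Wainwright and Guntuboyina (2019) and Kim (2026) determine separation radii up to constants in other Gaussian problems. Our question is finer, because a constant factor in $d$ changes the exponential rate.

Section 2 sets out the model and the tests. Section 3 derives the frontier and shows that the rescaled test attains it. Section 4 treats the CLR test, and Section 5 concludes. All proofs are in the supplement that follows.

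## 2 Model and test statistics

The model is $y_1=y_2\beta^*+u$ and $y_2=Z\pi+v_2$, with $k\ge2$ instruments. We test $H_0:\beta^*=\beta_0$. Let $\Delta=\beta^*-\beta_0$, $\mu=(Z'Z)^{1/2}\pi$, and
$$R_1=(Z'Z)^{-1/2}Z'(y_1-y_2\beta_0),\qquad R_2=(Z'Z)^{-1/2}Z'y_2 .$$
We work in the Gaussian experiment of MRS. The pair $(R_1,R_2)$ is normal with mean $(\Delta\mu,\mu)$. Its covariance matrix $\Sigma$, with blocks $\Sigma_{ij}$, is known and positive definite. With $\Sigma^{22}=(\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12})^{-1}$, define
$$S=\Sigma_{11}^{-1/2}R_1,\qquad T=(\Sigma^{22})^{1/2}(R_2-\Sigma_{21}\Sigma_{11}^{-1}R_1),$$
$$A=(\Sigma^{22})^{1/2}\Sigma_{11}^{1/2},\qquad C=\Sigma_{11}^{-1/2}\Sigma_{21}\Sigma_{11}^{-1/2}.$$
Then $(S,T)\sim N(\theta,I_{2k})$, where $\theta=(m,\nu)$, $m=\Delta\Sigma_{11}^{-1/2}\mu$ and $\nu=A(\Sigma_{11}^{-1/2}\mu-Cm)$. The closure of the set of possible means is the cone
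$$\mathcal M=\{(aw,\ A(bI-aC)w):\ a,b\in\mathbb R,\ \|w\|=1\}.\tag{1}$$
The null hypothesis is $m=0$, with $\nu$ unrestricted. The alternatives of MRS, those with $\Delta^2\mu'\Sigma_{11}^{-1}\mu\ge d$, have closure
$$\Theta_d=\{(m,\nu)\in\mathcal M:\|m\|^2\ge d\}.$$

Our bounds involve the scalar
$$\kappa=\min_{t\in\mathbb R}\|A(C-tI)\|,$$
where the norm is the operator norm. It is zero if and only if $\Sigma_{21}$ is a scalar multiple of $\Sigma_{11}$, as it is under homoskedasticity or any Kronecker structure. The partitioned inverse formula gives $\kappa^2\le\|AC\|^2=\varrho^2/(1-\varrho^2)$, where $\varrho$ is the largest canonical correlation between $R_1$ and $R_2$.

Let $J(x)$ be the squared distance from $x=(s,\tau)$ to $\mathcal M$. The criterion $Q(\beta)$ of MRS is the squared distance from $(S,T)$ to the subspace of means with $\beta^*=\beta$. Their statistic $Q(\beta_0)-\inf_\beta Q(\beta)$ is therefore $LR(S,T)$, where
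$$LR(s,\tau)=\|s\|^2-J(s,\tau)=\sup_{(m,\nu)\in\mathcal M}\{2s'm-\|m\|^2-\|\tau-\nu\|^2\}.\tag{2}$$
This function is continuous, homogeneous of degree two, and convex in $s$. It satisfies $0\le LR\le\|s\|^2$. The other two standard statistics are $AR=\|S\|^2$ and $LM=(S'A^{-1}T)^2/\|A^{-1}T\|^2$.

Write $P_0$ for the law of $S\sim N(0,I_k)$, and let $c_\alpha(\tau)$ be the $1-\alpha$ quantile of $LR(S,\tau)$ under $P_0$. For $0<\lambda\le1$, the test $\mathrm{CLR}_\lambda$ rejects when
$$LR(S,\lambda T)>c_\alpha(\lambda T).$$
The CLR test is the case $\lambda=1$. Any routine that computes it also computes $\mathrm{CLR}_\lambda$.

We write $\bar\Phi=1-\Phi$ for the standard normal tail and set $\bar c(r,\tau)=\max_{\|s\|\le r}LR(s,\tau)$.

**Lemma 1.** *Fix $\tau\in\mathbb R^k$ and $r>0$.*

*(a) $LR(S,\tau)$ has no atoms under $P_0$, and $\bar c(\cdot,\tau)$ is strictly increasing.*

*(b) If $\alpha\ge\Pr(\chi_k^2>r^2)$, then $c_\alpha(\tau)\le\bar c(r,\tau)$. If $\alpha\le\bar\Phi(r)$, then $c_\alpha(\tau)\ge\bar c(r,\tau)$.*

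Rescaling $T$ preserves the two properties that motivate the CLR test.

**Proposition 1.** *Fix $\Sigma$, $\alpha$ and $\lambda$. The test $\mathrm{CLR}_\lambda$ rejects with probability exactly $\alpha$ at every null parameter. If $m$ stays bounded and $\|\nu\|\to\infty$, it agrees with the level $\alpha$ LM test with probability tending to one.*

The second statement covers strong instruments with local alternatives, where the LM test is efficient.

For a test $\psi$, let $\mathrm I(\psi)$ be its size and $\mathrm{II}_d(\psi)=\sup_{\theta\in\Theta_d}E_\theta(1-\psi)$. Power functions are continuous, so taking the closure of the alternative does not change this supremum. The smallest total error is
$$\mathcal E^*(d)=\inf_\psi\{\mathrm I(\psi)+\mathrm{II}_d(\psi)\}.$$
By Kraft (1955), $1-\mathcal E^*(d)$ is the total variation distance between the convex hulls of the null and alternative distributions. It is the frontier of MRS. Let $\mathcal E_\lambda(d)$ and $\mathcal E_{AR}(d)$ be the total errors of $\mathrm{CLR}_\lambda$ and AR, each minimized over the level $\alpha$. Theorem 1 of MRS says that $\mathcal E_1(d)\to0$ if and only if $\mathcal E^*(d)\to0$.

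Throughout, $\rho=\sqrt d$. The notation $f\asymp g$ means that $f/g$ stays between two positive constants as $d\to\infty$ with $\Sigma$ fixed.

## 3 Rescaled CLR test

The null mean closest to an alternative $(m,\nu)$ is $(0,\nu)$. When the two errors count equally, the decision between these means is made near the midpoint $(m/2,\nu)$. The midpoint is usually outside $\mathcal M$, so the CLR statistic subtracts a penalty $J$ of order $d$ there and can accept the null where it should reject. Halving $T$ moves the midpoint to $(m,\nu)/2$. That point lies in the cone, and the penalty disappears.

### 3.1 Attaining the frontier

To obtain more than the exponential rate, we count the alternatives that compete with a single null distribution. Let $N(d)$ be the largest $N$ for which there are $\nu_0\in\mathbb R^k$ and $(m_1,\nu_1),\dots,(m_N,\nu_N)\in\mathcal M$ with
$$\|m_j\|^2=d,\qquad\|\nu_j-\nu_0\|\le1,\qquad\|m_i-m_j\|\ge1\quad(i\ne j).$$
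For $d\ge1$, a volume comparison on the sphere gives $1\le N(d)\le K_k\rho^{k-1}$, with $K_k$ depending only on $k$.

The next three lemmas concern a number $\epsilon\in(0,1)$ and a radius $r$ such that
$$\max\{1,\epsilon\rho\}\le r\le\rho-1.\tag{3}$$
The constants $c,K>0$ depend only on $k$ and $\epsilon$. The first lemma limits what any test can do.

**Lemma 2.** *Under (3), every test $\psi$ satisfies*
$$\frac{e^{r^2/2}}{N(d)}\,\mathrm I(\psi)+e^{(\rho-r)^2/2}\,\mathrm{II}_d(\psi)\ge\frac c\rho .$$

The same packing number controls the null tail of the likelihood ratio statistic.

**Lemma 3.** *Under (3),*
$$\sup_\tau P_0\{LR(S,\tau)>r^2\}\le K(1+\kappa)^k\,N(d)\,\rho^{-1}e^{-r^2/2}.$$

This bound is uniform in $\tau$, so rescaling $T$ does not affect it. The multiplier can therefore be chosen to control the type II error.

**Lemma 4.** *Under (3), for $0<\lambda<1$,*
$$\sup_{\theta\in\Theta_d}P_\theta\{LR(S,\lambda T)\le r^2\}\le(1-\lambda)^{-k/2}\,e^{(r-\lambda\rho)^2/(2\lambda)}\,\bar\Phi(\rho-r).$$

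The upper and lower bounds match when $r$ is within a bounded distance of $\lambda\rho$. Balancing the two errors gives our main result.

**Theorem 1.** *There are constants $c,K>0$, depending only on $k$, such that for every $\Sigma$ and every $d\ge1$,*
$$c\sqrt{\frac{N(d)}d}\;e^{-d/8}\ \le\ \mathcal E^*(d)\ \le\ \mathcal E_{1/2}(d)\ \le\ K(1+\kappa)^k\sqrt{\frac{N(d)}d}\;e^{-d/8}.$$
*In particular, the total error of $\mathrm{CLR}_{1/2}$ is at most $(K/c)(1+\kappa)^k$ times that of any test, similar or not.*

There is also an explicit bound that does not involve $\Sigma$. Take $\alpha=\Pr(\chi_k^2>d/4)$, so that $c_\alpha(\tau)\le d/4$, and apply Lemma 4 with $r=\rho/2$. For $d\ge4$,
$$\mathcal E_{1/2}(d)\le\Pr(\chi^2_k>d/4)+2^{k/2}\,\bar\Phi(\sqrt d/2).$$

The multiplier one half reflects the equal weights on the two errors. A prescribed level calls for a different multiplier.

**Theorem 2.** *Let $0<\epsilon<1/2$ and $d\ge1$. Suppose that $\lambda=\sqrt{2\log(1/\alpha)/d}$ lies in $[\epsilon,1-\epsilon]$. Then the level $\alpha$ test $\mathrm{CLR}_\lambda$ satisfies*
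$$\mathrm{II}_d(\mathrm{CLR}_\lambda)\le K\inf\{\mathrm{II}_d(\psi):\mathrm I(\psi)\le\alpha\},$$
*where $K$ depends only on $k$, $\kappa$ and $\epsilon$.*

### 3.2 The order of the frontier

We next evaluate $N(d)$. When $k=2$, define
$$\gamma_0=\tfrac12(C_{21}-C_{12}),\qquad\gamma_2=\tfrac12\sqrt{(C_{12}+C_{21})^2+(C_{11}-C_{22})^2}.$$

**Proposition 2.** *Fix $\Sigma$.*

*(a) If $\kappa=0$, then $N(d)\asymp d^{(k-1)/2}$.*

*(b) If $\kappa>0$, then $N(d)=o(d^{(k-1)/2})$ and $\liminf_{d\to\infty} d^{-1/4}N(d)>0$.*

*(c) If $k=2$ and $\kappa>0$, then $N(d)\asymp d^{(1-1/p)/2}$, where $p=2$ if $|\gamma_0|>3\gamma_2$, $p=3$ if $|\gamma_0|<3\gamma_2$, and $p=4$ if $|\gamma_0|=3\gamma_2$.*

With two instruments, $e^{d/8}\mathcal E^*(d)$ thus has one of exactly four orders. They are $d^{-3/8}$, $d^{-1/3}$ and $d^{-5/16}$ for $p=2,3,4$, and $d^{-1/4}$ for $\kappa=0$. Lemma 1 of MRS gives $\mathcal E^*(d)\ge2\bar\Phi(\rho/2)\asymp d^{-1/2}e^{-d/8}$. In every overidentified model, that bound is too small by a factor of order at least $d^{1/8}$.

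### 3.3 Implications for AR

The AR test always has the optimal exponential rate. It has the optimal order only in the proportional case.

**Corollary 1.** *We have $\mathcal E_{AR}(d)\asymp d^{(k-3)/4}e^{-d/8}$. If $\kappa=0$, then $\mathcal E_{AR}(d)=\mathcal E^*(d)$ for all $d$. If $\kappa>0$, then $\mathcal E_{AR}(d)/\mathcal E^*(d)\to\infty$.*

The equality for $\kappa=0$ is the classical minimax property of the chi-square test. It uses the alternatives at which $T$ has mean zero, which Andrews, Moreira and Stock (2006) identify in the homoskedastic model.

## 4 CLR test and efficiency loss under impossibility designs

By Lemma 1, at small levels the acceptance region of the CLR test lies between two sets of the form
$$\mathcal A_r=\{(s,\tau):LR(s,\tau)\le\bar c(r,\tau)\},$$
whose radii have a ratio tending to one. The radius governs the size of the test. The distance from $\mathcal A_r$ to the alternative governs the type II error. The two balance at
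$$r_*=\inf\{r>0:\ \|x-\theta\|\le r\text{ for some }x\in\mathcal A_r,\ \theta\in\Theta_1\}.$$
To state the sharp bound on $r_*$, let $\omega=\arctan\kappa$ and
$$g(\kappa)=\max_{0\le\phi\le\pi/2-\omega}\Big\{\cos\phi+\sqrt{1+\sin^2(\phi+\omega)}\Big\}.$$
The Cauchy–Schwarz inequality gives $g(0)=2$. We have $g(\kappa)<1+\sqrt2$, because $\cos\phi$ and $\sin(\phi+\omega)$ cannot both equal one. Taking $\phi=0$ shows that $g(\kappa)\to1+\sqrt2$ as $\kappa\to\infty$.

**Theorem 3.** *Fix $\Sigma$.*

*(a) The efficiency of the CLR test exists and is given by*
$$\mathrm{eff}(\Sigma):=\lim_{d\to\infty}\frac{\log\mathcal E_1(d)}{\log\mathcal E^*(d)}=4r_*^2 .$$

*(b) It satisfies $\mathrm{eff}(\Sigma)\ge4/g(\kappa)^2>12-8\sqrt2$. For every $k\ge2$ and every $\kappa>0$, the first inequality is an equality for some $\Sigma$ such that $\mu'\Sigma_{11}^{-1}\Sigma_{21}\Sigma_{11}^{-1}\mu=0$ for all $\mu$. Hence $\inf_\Sigma\mathrm{eff}(\Sigma)=12-8\sqrt2$.*

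*(c) $\mathrm{eff}(\Sigma)=1$ if and only if $\Sigma_{21}$ is a scalar multiple of $\Sigma_{11}$.*

*(d) For every $\Sigma$, $\mathcal E_1(d)/\mathcal E^*(d)\to\infty$.*

Parts (a) and (b) sharpen Theorem 1 of MRS to
$$\mathcal E_1(d)=\mathcal E^*(d)^{\,\mathrm{eff}(\Sigma)+o(1)}.$$
To reach a given small total error, CLR needs asymptotically $1/\mathrm{eff}(\Sigma)$ times the noncentrality that $\mathrm{CLR}_{1/2}$ needs. The supremum of this factor is $(3+2\sqrt2)/4\approx1.457$.

The restriction in (b) is Assumption ID of MRS. Part (c) shows that the exponential loss extends beyond such designs to all covariance matrices outside a set of measure zero. Part (d) shows that an unbounded loss remains even under homoskedasticity.

## 5 Conclusion

The CLR test is consistent whenever any test is, but its total error is never of the optimal order in an overidentified model. Halving the conditioning statistic attains that order and keeps both similarity and efficiency under strong instruments.

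These results concern worst-case errors in the Gaussian experiment with known covariance. The constants depend on $k$ and have not been optimized. We do not claim that the rescaled test is more powerful than CLR at every alternative, and we have not measured the difference at conventional levels.

## Supplement: Proofs

Replacing $C$ by $C-tI$ does not change $\mathcal M$, $\gamma_0$ or $\gamma_2$. We therefore assume that $\|AC\|=\kappa$. In particular, $C=0$ when $\kappa=0$. We write $t-C$ for $tI-C$, and $\sigma$ for the uniform distribution on the unit sphere. By (1), the points of $\mathcal M$ with $m\ne0$ are exactly the points $(m,A(t-C)m)$ with $t\in\mathbb R$.

### S-1 Proofs for Section 2

**Proof of Lemma 1.** (a) Suppose $\tau\ne0$. For $|t|>\|C\|$, set
$$m_t=(t-C)^{-1}A^{-1}\tau,\qquad\text{so that }(m_t,\tau)\in\mathcal M.\tag{4}$$
Since $m_t=A^{-1}\tau/t+O(t^{-2})$, (2) gives $LR(s,\tau)>0$ whenever $s'A^{-1}\tau\ne0$. If $\tau=0$, the point $(as,-aACs)$ with small $a>0$ gives $LR(s,0)>0$ for $s\neq0$. In both cases the zero set of $LR(\cdot,\tau)$ is Lebesgue null.

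Any other level set of this convex function lies in the boundary of a convex set, so it is also null. Finally, convexity and $LR(0,\tau)=0$ give $\bar c(r,\tau)\ge(r/r')\,\bar c(r',\tau)$ for $r>r'>0$, and $\bar c(r',\tau)>0$.

(b) The event $LR(S,\tau)>\bar c(r,\tau)$ implies $\|S\|>r$, which proves the first claim. For the second, suppose that $LR(s_0,\tau)>c_\alpha(\tau)$ for some $\|s_0\|\le r$. Separate $s_0$ strictly from the closed convex acceptance set. The rejection set then contains a half-space $\{s:w's>r'\}$ with $\|w\|=1$ and $r'<w's_0\le r$. Its probability exceeds $\bar\Phi(r)\ge\alpha$, a contradiction. ∎

**Proof of Proposition 1.** Similarity follows from Lemma 1(a) and the independence of $S$ and $T$.

Let $\hat w=A^{-1}\tau/\|A^{-1}\tau\|$. We claim that, uniformly over bounded $s$,
$$LR(s,\tau)-(s'\hat w)^2\to0\quad\text{as }\|\tau\|\to\infty.\tag{5}$$
If $a=s'\hat w\ne0$, take $t=\|A^{-1}\tau\|/a$ in (4). Then $m_t=a(I-C/t)^{-1}\hat w=a\hat w+o(1)$, so $J(s,\tau)\le\|s\|^2-a^2+o(1)$. If $a=0$, the point $(0,\tau)$ gives the same bound.

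Conversely, a nearest point $(m,\nu)\in\mathcal M$ is within $\|s\|$ of $(s,\tau)$. By (1), the bounded vector $m$ is a multiple of $A^{-1}\nu+Cm=A^{-1}\tau+O(1)$. Its distance to the line through $\hat w$ therefore tends to zero, and $J(s,\tau)\ge\|s\|^2-a^2-o(1)$. This proves (5).

By (5), $c_\alpha(\tau)$ tends to the $1-\alpha$ quantile of $\chi^2_1$. Rescaling $\tau$ does not change $\hat w$, so $LR(S,\lambda T)-LM\to0$ in probability. Given $T$, the variable $S'\hat w$ is normal with unit variance. The probability that the two tests disagree thus tends to zero. ∎

### S-2 Proofs for Section 3

**Proof of Lemma 2.** We use the standard comparison of one null distribution with a mixture of alternatives. Take $\nu_0$ and $\theta_j=(\rho w_j,\nu_j)$, $j\le N=N(d)$, as in the definition of $N(d)$. Let
$$E_j=\{(aw_j+z,\tau):\ r\le a\le r+1/\rho,\ \ z\perp w_j,\ \ \|z\|<\epsilon/2,\ \ \|\tau-\nu_0\|\le1\}.$$
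The angle between $aw_j+z$ and $w_j$ is less than $\epsilon/(2r)\le1/(2\rho)$. The angle between $w_i$ and $w_j$ is at least $1/\rho$. Hence the sets $E_j$ are disjoint. Each has volume $c_0/\rho$, where $c_0$ depends only on $k$ and $\epsilon$.

On $E_j$, the squared distance to $(0,\nu_0)$ is at most $r^2+5$, and the squared distance to $\theta_j$ is at most $(\rho-r)^2+5$. With $c_1=(2\pi)^{-k}e^{-5/2}$, it follows that
$$\mathrm I(\psi)\ge c_1e^{-r^2/2}\sum_j\int_{E_j}\psi,\qquad \mathrm{II}_d(\psi)\ge c_1e^{-(\rho-r)^2/2}\,\frac1N\sum_j\int_{E_j}(1-\psi).$$
The two sums add up to $Nc_0/\rho$. The lemma follows with $c=c_0c_1$. ∎

**Proof of Lemma 3.** Fix $\tau$ and put $\tau_1=\rho\tau/r$. If $LR(s,\tau)>r^2$, there is an integer $\ell\ge1$ with
$$r^2+\ell-1<\|s\|^2\le r^2+\ell\qquad\text{and}\qquad J(s,\tau)<\ell .$$
Let $W_\ell$ be the set of directions $w=s/\|s\|$ of such points. We bound $\sigma(W_\ell)$.

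Since $\|s-rw\|\le\sqrt\ell$, the point $(rw,\tau)$ is within $2\sqrt\ell$ of $\mathcal M$. Because $\mathcal M$ is a cone, $(\rho w,\tau_1)$ is within $L=2\sqrt\ell/\epsilon$ of some point $(a\tilde w,A(b-aC)\tilde w)$ with $\|\tilde w\|=1$. We may take $a\ge0$, so that $|a-\rho|\le L$. Replacing $a$ by $\rho$ gives a point $(m,\nu)\in\mathcal M$ with
$$\|m\|=\rho,\qquad\|m-\rho w\|\le2L,\qquad\|\nu-\tau_1\|\le(1+\kappa)L.$$

Cover the ball of radius $(1+\kappa)L$ about $\tau_1$ by at most $\{3(1+\kappa)L\}^k$ unit balls. For each of them, consider the vectors $m$ of norm $\rho$ that are paired in $\mathcal M$ with some $\nu$ in that ball. A maximal subset with mutual distances at least one has at most $N(d)$ elements, and the unit balls about its elements cover all these vectors.

Therefore $\rho W_\ell$ is covered by at most $\{3(1+\kappa)L\}^kN(d)$ balls of radius $2L+1$. Each contains a fraction at most $K_1(L/\rho)^{k-1}$ of the sphere of radius $\rho$. Hence
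$$\sigma(W_\ell)\le K_2(1+\kappa)^k\ell^kN(d)\rho^{1-k}.$$

For $y\ge1$ we have $\Pr(\chi^2_k>y)\le K_3y^{k/2-1}e^{-y/2}$. Also $r^2+\ell-1\le\rho^2\ell$. Under $P_0$, the length and the direction of $S$ are independent. Thus
$$P_0\{LR(S,\tau)>r^2\}\le\sum_{\ell\ge1}\sigma(W_\ell)\,K_3(\rho^2\ell)^{k/2-1}e^{-(r^2+\ell-1)/2}\le K(1+\kappa)^kN(d)\rho^{-1}e^{-r^2/2}.\qquad∎$$

**Proof of Lemma 4.** Let $\theta=(m,\nu)\in\Theta_d$. Evaluating (2) at the point $\lambda\theta\in\mathcal M$ gives
$$LR(S,\lambda T)\ge2\lambda S'm-\lambda^2\|m\|^2-\lambda^2W,$$
where $W=\|T-\nu\|^2\sim\chi^2_k$. Write $S'm=\|m\|^2-\|m\|U$, with $U\sim N(0,1)$ independent of $W$. The event $LR(S,\lambda T)\le r^2$ implies
$$U\ge\Big(1-\frac\lambda2\Big)\|m\|-\frac{r^2+\lambda^2W}{2\lambda\|m\|}.$$
The right side increases with $\|m\|$. At $\|m\|=\rho$ it equals $\rho-r-h$, where
$$h=\frac{(r-\lambda\rho)^2+\lambda^2W}{2\lambda\rho}\ge0 .$$
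The normal hazard rate at $y=\rho-r\ge1$ is at most $y+1/y\le\rho$. Since $\bar\Phi$ is log-concave, $\bar\Phi(y-h)\le\bar\Phi(y)e^{\rho h}$. Now take expectations and use $Ee^{\lambda W/2}=(1-\lambda)^{-k/2}$. ∎

**Proof of Theorem 1.** Let $N=N(d)$ and $r=\rho/2+(\log N)/\rho$. Because $1\le N\le K_k\rho^{k-1}$, there is $d_0$, depending only on $k$, such that for $d\ge d_0$ we have $(\log N)/\rho\le1$ and (3) holds with $\epsilon=1/2$. The choice of $r$ gives
$$Ne^{-r^2/2}=e^{-(\rho-r)^2/2}=\sqrt N\,e^{-d/8}\,e^{-(\log N)^2/(2d)},\tag{6}$$
and the last factor lies in $[e^{-1/2},1]$. Lemma 2 and (6) give the lower bound.

For the upper bound, use the level $\alpha=\sup_\tau P_0\{LR(S,\tau)>r^2\}$. Then $c_\alpha(\tau)\le r^2$ for all $\tau$. Lemma 3 bounds the size by $K(1+\kappa)^kN\rho^{-1}e^{-r^2/2}$. Lemma 4 bounds the type II error by $2^{k/2}e\,\bar\Phi(\rho-r)$, which is at most a constant times $\rho^{-1}e^{-(\rho-r)^2/2}$. Apply (6) again.

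For $1\le d\le d_0$, the quantity $\sqrt{N/d}\,e^{-d/8}$ lies between two positive constants that depend only on $k$. Comparing a null mean and an alternative mean at distance $\rho$ gives $2\bar\Phi(\rho/2)\le\mathcal E^*(d)\le\mathcal E_{1/2}(d)\le1$. Adjusting the constants completes the proof. ∎

**Proof of Theorem 2.** Let $c$ and $K$ be the constants of Lemmas 2 and 3 with $\epsilon/2$ in place of $\epsilon$. Choose $H>0$ with $e^{-H}\le c/2$ and $K(1+\kappa)^ke^{-H}\le1$. Define $r_\pm>0$ by
$$r_\pm^2=\lambda^2d+2\log\{N(d)/\rho\}\pm2H,\qquad\text{so that}\qquad N(d)\rho^{-1}e^{-r_\pm^2/2}=\alpha e^{\mp H}.$$
For $d\ge d_0(k,\kappa,\epsilon)$, both radii are well defined, lie within one of $\lambda\rho$, and satisfy (3) with $\epsilon/2$.

Lemma 2 at $r_-$ shows that every test of size at most $\alpha$ has
$$\mathrm{II}_d(\psi)\ge\frac c{2\rho}\,e^{-(\rho-r_-)^2/2}.$$
Lemma 3 at $r_+$ gives $c_\alpha(\tau)\le r_+^2$ for all $\tau$. Lemma 4 then gives
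$$\mathrm{II}_d(\mathrm{CLR}_\lambda)\le \frac{K'}\rho\,e^{-(\rho-r_+)^2/2},$$
with $K'$ depending only on $k$ and $\epsilon$. The ratio of the two bounds is bounded, because
$$(\rho-r_-)^2-(\rho-r_+)^2\le2\rho(r_+-r_-)=\frac{8H\rho}{r_++r_-}\le\frac{8H}\epsilon .$$

For $1\le d\le d_0$, the Neyman–Pearson lemma gives $\mathrm{II}_d(\psi)\ge\Phi(\bar\Phi^{-1}(\alpha)-\rho)$. This is bounded away from zero, since $\alpha\le e^{-\epsilon^2/2}$. ∎

**Proof of Proposition 2.** (a) When $C=0$, the cone contains $(m,0)$ for every $m$. So $N(d)$ is the packing number of the whole sphere of radius $\rho$.

(b) For $\eta\in\mathbb R^k$ and $\|w\|=1$, let $V_\eta(w)=(I-ww')(Cw+\eta)$. Then $\|V_\eta(w)\|=\min_t\|(t-C)w-\eta\|$. Write the center in the definition of $N(d)$ as $\nu_0=\rho A\eta$. Call $w$ *available* if $(\rho w,\nu)\in\mathcal M$ for some $\nu$ with $\|\nu-\nu_0\|\le1$. Then
$$\|V_\eta(w)\|\le\frac1{\|A\|\rho}\ \Longrightarrow\ w\text{ is available}\ \Longrightarrow\ \|V_\eta(w)\|\le\frac{\|A^{-1}\|}\rho.\tag{7}$$
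The maps $\tilde V_\eta=V_\eta/(1+\|\eta\|)$ are Lipschitz uniformly in $\eta$. Open caps of radius $1/(2\rho)$ about the directions of a packing are disjoint. Hence, for a constant $K$ depending on $\Sigma$,
$$N(d)\le K\rho^{k-1}\sup_\eta\sigma\{w:\|\tilde V_\eta(w)\|\le K/\rho\}.\tag{8}$$

Every sequence $\tilde V_{\eta_n}$ has a subsequence that converges uniformly, either to some $\tilde V_\eta$ or to $w\mapsto(I-ww')\eta$ with $\|\eta\|=1$. The second limit is not identically zero, because $k\ge2$. Nor is the first: its odd part is a positive multiple of $(I-ww')Cw$, which vanishes identically only if $C$ is a scalar matrix. A polynomial that is not identically zero on the sphere has a $\sigma$-null zero set. The supremum in (8) therefore tends to zero.

For the lower bound, consider $F(w,t)=(t-C)w$. It is a proper smooth map from $\mathbb S^{k-1}\times\mathbb R$ to $\mathbb R^k$. If its differential were everywhere nonsingular, it would be a covering of $\mathbb R^k$ by a connected space, and hence a homeomorphism. This is impossible, because its domain is not contractible.

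So at some point $(w_0,t_0)$ the differential has a nonzero null vector $(\dot w,\dot t)$. We have $\dot w\ne0$, since $\partial F/\partial t=w_0\neq0$. Take $\eta=F(w_0,t_0)$ and a smooth curve through $(w_0,t_0)$ with this tangent. At parameter distance $\delta$ along the curve, $F-\eta=O(\delta^2)$. By (7), an arc of directions with length of order $\rho^{-1/2}$ is available. It supplies a packing of order $\rho^{1/2}=d^{1/4}$.

(c) Put $w=(\cos\phi,\sin\phi)'$. Then $\|V_\eta(w)\|=|f_\eta(\phi)|$, where for some phase $\phi_0$,
$$f_\eta(\phi)=\gamma_0+\gamma_2\cos(2\phi-\phi_0)+\eta_2\cos\phi-\eta_1\sin\phi .$$
The function $G=f_\eta+f_\eta''=\gamma_0-3\gamma_2\cos(2\phi-\phi_0)$ does not depend on $\eta$. Since $\kappa>0$, we have $(\gamma_0,\gamma_2)\ne(0,0)$. The highest order to which $G$ vanishes is $p-2$, where order zero means that it has no root.

Choose $\phi_*$ at which this order is reached, and choose $\eta$ with $f_\eta(\phi_*)=f_\eta'(\phi_*)=0$. Then $f_\eta(\phi)=O(|\phi-\phi_*|^p)$. By (7), $N(d)$ is at least of order $\rho^{1-1/p}$.

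Conversely, the identity $G=f_\eta+f''_\eta$ bounds $\max_{0\le i\le p}|f_\eta^{(i)}(\phi)|$ away from zero, uniformly in $\eta$ and $\phi$. Also $|f_\eta|+|f_\eta'|\ge\|\eta\|-K$. Thus $\tilde f_\eta=f_\eta/(1+\|\eta\|)$ satisfies $\max_{0\le i\le p}|\tilde f_\eta^{(i)}|\ge c>0$ everywhere. Its first $p+1$ derivatives are uniformly bounded. We can therefore cut the circle into a fixed number of arcs, on each of which $|\tilde f_\eta^{(i)}|\ge c/2$ for some $i\le p$.

An arc with $i=0$ contributes nothing to (8) for large $\rho$. On the other arcs we use the standard sublevel estimate (see Carbery, Christ and Wright, 1999): if $|f^{(i)}|\ge1$ on an interval and $i\ge1$, then $\{|f|\le\delta\}$ has length at most $K_i\delta^{1/i}$. The supremum in (8) is thus $O(\rho^{-1/p})$. ∎

**Proof of Corollary 1.** Let $C=0$. Compare the null mean $(0,0)$ with the uniform mixture over $\{(m,0):\|m\|=\rho\}\subset\Theta_d$. The likelihood ratio is an increasing function of $\|S\|$, so an AR test minimizes the sum of the two errors for this pair. That test has constant null rejection probability, and its power increases with $\|m\|$. Its two errors for the pair are therefore its worst-case errors, and $\mathcal E_{AR}=\mathcal E^*$.

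Theorem 1 and Proposition 2(a) now give the order of $\mathcal E_{AR}$, a function that does not depend on $\Sigma$. The last claim follows from Theorem 1 and Proposition 2(b). ∎

### S-3 Proof of Theorem 3

We use two consequences of (2). First, $\mathcal A_{\rho r}=\rho\mathcal A_r$. Second, $\bar c(r,\tau)\le r^2$, and
$$\bar c(r,\tau)=r^2\quad\text{if }(m,\tau)\in\mathcal M\text{ for some }\|m\|=r.\tag{9}$$
Note also that $\Theta_d=\rho\Theta_1$. If $(m,\nu)\in\mathcal M$ and $\|m\|=1$, then $(m/2,\nu)\in\mathcal A_{1/2}$. Hence $r_*\le1/2$.

**Part (a).** Let $0<r<r_*$ and take $\alpha=\Pr(\chi_k^2>r^2d)$. By Lemma 1(b), the acceptance region of CLR lies in $\rho\mathcal A_r$. Every point of that set is more than $r\rho$ away from every point of $\Theta_d$. Therefore
$$\mathcal E_1(d)\le\Pr(\chi^2_k>r^2d)+\Pr(\chi^2_{2k}>r^2d).$$

Now let $r>r'>r_*$. The sets $\mathcal A_r$ increase with $r$, so there are $x\in\mathcal A_{r'}$ and $\theta\in\Theta_1$ with $\|x-\theta\|\le r'$. By Lemma 1(a) and the continuity of $LR$ and $\bar c$, the point $x$ is interior to $\mathcal A_r$. For large $d$, the set $\rho\mathcal A_r$ thus contains the unit ball about $\rho x$.

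If $\alpha\le\bar\Phi(r\rho)$, Lemma 1(b) shows that CLR accepts on this ball. Its type II error at $\rho\theta$ is then at least a constant times $e^{-(r'\rho+1)^2/2}$. At any other level, its size exceeds $\bar\Phi(r\rho)$.

Letting $r\to r_*$ from both sides gives $d^{-1}\log\mathcal E_1(d)\to-r_*^2/2$. By Theorem 1, $d^{-1}\log\mathcal E^*(d)\to-1/8$.

**Part (b): the bound.** Let $x\in\mathcal A_r$ and $\theta=(m,\nu)\in\Theta_1$ satisfy $\|x-\theta\|\le r$. Put $w=m/\|m\|$ and $\xi=(w,-ACw)$. By (1), the line $\theta+\mathbb R\xi$ lies in $\mathcal M$. Write
$$x-\theta=(z_\perp,0)+z,\qquad z=(aw,z_T),\qquad z_\perp\perp w.$$
The vector $(z_\perp,0)$ is orthogonal to both $z$ and $\xi$. Thus $J(x)\le\|z_\perp\|^2+\mathrm{dist}^2(z,\mathbb R\xi)$, and
$$r^2\ge LR(x)\ge(\|m\|+a)^2-\mathrm{dist}^2(z,\mathbb R\xi).\tag{10}$$

Let $\phi_1\in[0,\pi/2]$ be the angle between the lines through $z$ and $(w,0)$, with $\phi_1=0$ if $z=0$. Let $\phi=\min\{\phi_1,\pi/2-\omega\}$. The angle between $(w,0)$ and $\xi$ is $\arctan\|ACw\|\le\omega$. Since $\|z\|\le r$, the triangle inequality for angles gives
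$$|a|\le r\cos\phi,\qquad\mathrm{dist}(z,\mathbb R\xi)\le r\sin(\phi+\omega).$$
Substituting in (10),
$$1\le\|m\|\le r\cos\phi+r\sqrt{1+\sin^2(\phi+\omega)}\le r\,g(\kappa).$$
Hence $r_*\ge1/g(\kappa)$. Finally, $4/(1+\sqrt2)^2=12-8\sqrt2$.

**Part (b): sharpness.** Let $C$ rotate the first two coordinates by a right angle and send the others to zero. Take
$$\Sigma_{11}=I,\qquad\Sigma_{21}=C,\qquad\Sigma_{22}=CC'+\kappa^{-2}I .$$
This covariance matrix is positive definite, $A=\kappa I$, and $\min_t\|A(C-tI)\|=\kappa$. Since $C$ is skew-symmetric, $\mu'C\mu=0$ for all $\mu$.

We use only vectors supported on the first two coordinates. Identify them with complex numbers, so that $C$ acts as multiplication by $i$. Let $\phi$ attain the maximum in $g(\kappa)$, and set $r=1/g(\kappa)$, $z_1=r\cos\phi$ and $z_2=r\sin\phi$. Define
$$\theta=(1,-\kappa i)\in\Theta_1,\qquad x=(s,\tau)=\big(1-z_1,\ -(\kappa+z_2)i\big).$$
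Then $\|x-\theta\|=r$, and the definition of $g$ gives
$$s^2=r^2+r^2\sin^2(\phi+\omega).\tag{11}$$

Because $C$ is block diagonal, the squared distance from $x$ to the subspace $\{(m,\kappa(t-C)m):m\in\mathbb R^k\}$ is
$$\frac{|\tau-\kappa(t-i)s|^2}{1+\kappa^2(1+t^2)}=\frac{(z_2+\kappa z_1)^2+\kappa^2t^2s^2}{(1+\kappa^2)+\kappa^2t^2}.$$
This is a weighted average of $(z_2+\kappa z_1)^2/(1+\kappa^2)=r^2\sin^2(\phi+\omega)$ and $s^2$. By (11), it is smallest at $t=0$. The union of these subspaces is dense in $\mathcal M$, so $J(x)=r^2\sin^2(\phi+\omega)$ and $LR(x)=r^2$.

The vectors $m=\tau/\{\kappa(t-i)\}$ satisfy $(m,\tau)\in\mathcal M$, and their norms take every value in $(0,1]$. By (9), $\bar c(r,\tau)=r^2$. Thus $x\in\mathcal A_r$ and $r_*\le1/g(\kappa)$.

**Part (c).** If $\kappa=0$, then $1/2=1/g(0)\le r_*\le1/2$.

If $\kappa>0$, then $C$ is not a scalar matrix, so some unit vector $w$ has $Cw\notin\mathbb Rw$. Fix $t_0>\|C\|$ and let $\nu=A(t_0-C)w$ and $\theta=(w,\nu)\in\Theta_1$. As $t$ increases from $t_0$ to infinity, the norm of $(t-C)^{-1}A^{-1}\nu$ moves continuously from one to zero. By (4) and (9), $\bar c(r,\nu)=r^2$ for all $r\in(0,1]$.

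The point $(w/2,\nu)$ is not in $\mathcal M$, because $A^{-1}\nu+Cw/2=t_0w-Cw/2$ is not a multiple of $w$. Hence $LR(w/2,\nu)<1/4$. By continuity, $LR((1-r)w,\nu)\le r^2$ for some $r<1/2$. The point $((1-r)w,\nu)$ then lies in $\mathcal A_r$ at distance $r$ from $\theta$. So $r_*<1/2$.

**Part (d).** For $\kappa>0$ the claim follows from (a) and (c). Let $C=0$, so that $\mathcal E^*(d)\asymp\rho^{(k-3)/2}e^{-d/8}$.

Fix $H>0$. For large $d$, put $\alpha=H\mathcal E^*(d)$ and define $q$ by $\Pr(\chi^2_k>q)=\alpha$. Since $\Pr(\chi_k^2>q)\asymp q^{k/2-1}e^{-q/2}$,
$$q=d/4+(k-1)\log\rho+O(1),\qquad\text{and hence}\qquad\bar\Phi(\rho-\sqrt q)\asymp\mathcal E^*(d).$$
Any larger level has total error at least $H\mathcal E^*(d)$. Any smaller level has a type II error at least as large as that of level $\alpha$. Since $H$ is arbitrary, it suffices to show that the type II error at level $\alpha$, divided by $\bar\Phi(\rho-\sqrt q)$, diverges.

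*The critical value.* For a unit vector $w$, let $v_w=Aw/\|Aw\|$ and $J_\infty(w,\tau)=\|\tau\|^2-(\tau'v_w)^2$. Fix $\tau$. The cone contains $(aw,bv_w)$ for all $a$ and $b$, so $J(aw,\tau)\le J_\infty(w,\tau)$. A nearest point $(m,\nu)\in\mathcal M$ to $(aw,\tau)$ thus has $\|m-aw\|\le\|\tau\|$. As $a\to\infty$, the direction of $m$ tends to $w$, and $\nu$ is a multiple of $Am$. It follows that
$$J(aw,\tau)\to J_\infty(w,\tau)\quad\text{as }a\to\infty,\text{ uniformly in }w.\tag{12}$$

Uniformly over bounded $y$, $\Pr(\chi^2_k>q+y)/\alpha\to e^{-y/2}$. Conditioning on the direction of $S$ and using (12), we get
$$\frac{P_0\{LR(S,\tau)>q+y\}}{\alpha}\to e^{-y/2}h(\tau),\qquad h(\tau)=\int e^{-J_\infty(w,\tau)/2}\,\sigma(dw).$$
Therefore $c_\alpha(\tau)=q+2\log h(\tau)+o(1)$.

*The type II error.* Consider the alternative $(\rho w_0,0)$, where $w_0$ is a fixed unit vector. Write $S=aw_0+z$ with $z\perp w_0$, and let
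$$y(\tau)=J_\infty(w_0,\tau)+2\log h(\tau)-2 .$$
On the event that $\|z\|\le1$ and $\rho/4\le a\le\sqrt{q+y(\tau)}$, (12) gives $LR(S,\tau)\le q+2\log h(\tau)-1+o(1)$. For large $d$, the test accepts on this event. The probability of the event is
$$\Pr(\chi^2_{k-1}\le1)\Big\{\bar\Phi\big(\rho-\sqrt{q+y(\tau)}\big)-\bar\Phi(3\rho/4)\Big\}.$$
Divided by $\bar\Phi(\rho-\sqrt q)$, this tends to $\Pr(\chi^2_{k-1}\le1)\,e^{y(\tau)/2}$, because $(\rho-\sqrt q)(\sqrt{q+y}-\sqrt q)\to y/2$.

Under this alternative, $T\sim N(0,I_k)$. By Fatou's lemma, the lower limit of the type II error divided by $\bar\Phi(\rho-\sqrt q)$ is at least a positive constant times
$$\int e^{J_\infty(w_0,\tau)/2}\,h(\tau)\,\frac{e^{-\|\tau\|^2/2}}{(2\pi)^{k/2}}\,d\tau=\int\det\big(I+v_{w_0}v_{w_0}'-v_wv_w'\big)^{-1/2}\sigma(dw)=\int\frac{\sigma(dw)}{|v_{w_0}'v_w|}.$$
The last integral is infinite. Indeed, $|v_{w_0}'v_w|\le\|A^{-1}\|\,|w'A'v_{w_0}|$, and the reciprocal of the absolute value of a linear form is not integrable on the sphere when $k\ge2$. ∎
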